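# How Low Can Prices Go in Consumer Search with Chain Stores?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper bounds prices from below in the Stahl search model with $n$ chains that own $N$ stores. The search cost is $c$, the valuation is $M$, the share of shoppers is fixed, and $n$ is large. Searchers are sequentially rational and hold passive beliefs. Neither symmetry nor a reserve price is assumed. Let $\Psi=c/(1-N^{-1/n})$. In every equilibrium the highest price is at least $\min\{M,(\frac12-o(1))\Psi\}$. The constant $\frac12$ improves to $1$ if $M/c$ is bounded, or if searchers buy at their first store. One dominant chain with a fringe of single stores attains $(1+o(1))\Psi$, up to an additive $c$. For fixed $M>c$ this gives a sharp threshold. Stahl's convergence to the monopoly price holds for all chain sizes and all equilibria if $N^{1/n}$ stays bounded away from $M/(M-c)$ from below, and it can fail above that value. Equalizing chain sizes can raise the lowest equilibrium average price by an arbitrarily large factor.

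## 1 Introduction

Costly search is a standard explanation of why identical goods sell at different prices. In the model of Stahl [11], some consumers see all prices and the others pay for each additional quote. Entry does not help the second group. As the number of identical sellers grows, the symmetric equilibrium approaches the monopoly outcome of Diamond [4].

Real sellers differ in their number of stores. Kuniavsky [7] extends the model to chains. A searcher meets a chain with probability proportional to its size, and she samples each chain at most once. He describes the equilibria with a common reserve price and finds that only the smallest chains offer discounts. He suggests that a regulator may lower prices by making sizes more equal. He also asks which equilibrium is best for consumers, and what happens without a reserve price.

This paper asks how much any choice of sizes and of equilibrium can achieve. The searchers' behavior must be credible at every price, and the share $\mu$ of shoppers is fixed. Put

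$$\varphi=1-N^{-1/n},\qquad \Psi=c/\varphi .$$

When $\ln N=o(n)$, we have $\Psi\sim cn/\ln N$. For large $n$ the results are these:

1. If no chain exceeds a fixed multiple of the average size, every equilibrium has an average price of at least $(1-o(1))(1-\mu)\min\{M,cn/\ln n\}$. With identical sellers, the symmetric equilibrium is therefore asymptotically the cheapest of all (Theorem 1).
2. For arbitrary sizes, the highest price is at least $\min\{M,(\frac12-o(1))\Psi\}$. The constant is $1$ if $\min\{M,\Psi\}\le cn^{1/3}$, or if searchers buy at their first store (Theorem 2).
3. If $M$ does not bind, a market with one dominant chain has an equilibrium with average price at most $(1+o(1))(1-\mu)\Psi$ (Theorem 3).
4. For fixed $M>c$, escaping the monopoly limit takes exponentially many stores, and the critical base is exactly $M/(M-c)$ (Corollary 4.1).
5. With $N=n^A$ stores and a high valuation, dividing the stores of that market equally multiplies its lowest equilibrium average price by at least $A-o(1)$ (Corollary 4.2).

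The lower bounds do not rest on a description of the equilibria. A searcher rejects a price only if discounts are frequent, and discounts must be paid for by extra sales. Lemma 3.1 limits the share of revenue that any large group of sellers can draw from shoppers. The remaining work is to bound the sales to searchers who keep searching.

The earlier results that I know on the price level in Stahl's model with many sellers concern the symmetric equilibrium with identical sellers [11, 5]. That entry can raise prices goes back to Rosenthal [9]. Baye, Kovenock and de Vries [2] describe the asymmetric equilibria of Varian's model [12], where the highest price is exogenous. Astorne-Figari and Yankelevich [1] solve the search duopoly with unequal sampling. Burdett and Smith [3] study one large firm and a fringe under noisy search.

Rothschild [10] showed that a searcher who learns from prices need not use a reserve price. Janssen, Parakhonyak and Parakhonyak [6] find equilibria of that kind when costs are unknown. Kuniavsky [8] derives a reserve price from a condition on how searchers react to small discounts. That condition is not imposed here.

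Section 2 gives the model and treats markets without very large chains. Section 3 treats arbitrary sizes. Section 4 constructs the matching example, and Section 5 discusses the results. The proofs of Theorems 1 and 2 are in the appendix.

## 2 Model

There are $n\ge2$ sellers of one good, produced at zero cost. Seller $i$ owns $n_i\ge1$ of the $N$ stores. Write $w_i=n_i/N$ and $w(S)=\sum_{i\in S}w_i$. Each seller independently draws one price $p_i\in[0,M]$ for all its stores, from an arbitrary distribution $F_i$.

A unit mass of consumers each buy one unit. A share $\mu\in(0,1)$ are *shoppers*, who buy at the lowest price. The rest are *searchers*, who visit sellers one at a time. When $S$ is the set of unvisited sellers, the next visit is to $j\in S$ with probability $w_j/w(S)$. The first visit is free and each later one costs $c>0$. On stopping, a searcher buys at the lowest price she has seen. Ties are broken uniformly. Equal sizes give Stahl's model with unit demand.

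### 2.1 Knowledge and Equilibrium

At each visit a searcher sees the price and a fixed label of the seller. In [7] the label is the size. The lower bounds hold for any labels, including full identification and full anonymity.

An *equilibrium* consists of distributions $F_i$ and a possibly randomized stopping strategy that satisfy two conditions.

- Each $F_i$ maximizes the expected profit of seller $i$.
- After every history, a searcher continues optimally given some belief about which sellers remain. She knows how many remain, and she regards their prices as independent draws from their equilibrium distributions (*passive beliefs*). On the equilibrium path her belief follows Bayes' rule.

**Remark 2.1.** Optimality is required also at prices that nobody charges, as in [11]. Some such requirement is needed. Lemma 2.2 of [7] tests a reserve price only at prices that are charged, and the reserve price $c$ always passes that test.

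Let $\pi_i$ be the equilibrium profit of seller $i$, and let $\Pi_S=\sum_{i\in S}\pi_i$. The total profit $\Pi$ is also the *average price* that consumers pay. The *top price* $\bar P$ is the largest point in the support of any $F_i$. It plays the role of the reserve price of [7].

An equilibrium is *one-stop* if searchers buy at their first store with probability one. All the profiles described in [7] have this property. An equilibrium is *monopolistic* if searchers accept every price in $[0,M]$ at their first store.

### 2.2 Results

**Theorem 1.** *Fix $\mu$, $\kappa\ge1$ and $\varepsilon\in(0,1)$. The following holds for all sufficiently large $n$, uniformly in the other parameters. If no seller has more than $\kappa N/n$ stores, then every equilibrium satisfies*

$$\Pi\ge(1-\varepsilon)(1-\mu)\min\{M,\;cn/\ln n\}.$$

*With equal sizes, the symmetric equilibrium satisfies $\Pi\le(1+\varepsilon)(1-\mu)\min\{M,cn/\ln n\}$.*

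The next lemma holds for all sizes. It is the usual argument about the highest price.

**Lemma 2.1.** *If searchers accept every price up to $x\le M$ at their first store, then $\bar P\ge x$.*

*Proof.* Suppose $\bar P<x$. Then a seller $i$ that charges at most $x$ sells to exactly $(1-\mu)w_i$ searchers. So $\pi_i\ge(1-\mu)w_ix>0$, and $\bar P>0$.

If all sellers had a mass point at $\bar P$, undercutting it would be profitable. Choose a seller $i$ with a mass point at $\bar P$ if there is one, and otherwise any seller with $\bar P$ in its support. In both cases some rival of $i$ has no mass point at $\bar P$. Hence the sales of $i$ to shoppers vanish at $\bar P$ and tend to zero near it. Since $i$ has best replies at or arbitrarily near $\bar P$, we get $\pi_i\le(1-\mu)w_i\bar P$, a contradiction. ∎

## 3 Arbitrary Chain Sizes

When a few chains may own almost all the stores, the bound depends on $N$.

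**Theorem 2.** *Fix $\mu$ and $\varepsilon\in(0,\frac12)$. For all sufficiently large $n$, uniformly in the other parameters, every equilibrium satisfies the following with $\theta=\frac12-\varepsilon$:*

$$\bar P\ge\min\{M,\theta\Psi\},\qquad\text{and if }M\le\theta\Psi\text{ the equilibrium is monopolistic.}$$

*The same holds with $\theta=1-\varepsilon$ if the equilibrium is one-stop, or if $\min\{M,\Psi\}\le cn^{1/3}$.*

The main tool limits what shoppers can pay for. Let $H_S(x)$ be the expected revenue that the sellers in $S$ collect from shoppers at prices of at most $x$.

**Lemma 3.1.** *In every equilibrium, for every set $S$ of $m\ge1$ sellers and every $\eta\in(0,1)$,*

$$H_S(x)\le(1-\eta^{1/m})\,\Pi_S+\mu x\eta .$$

*Proof.* Put $A_i(p)=\Pr(p_i\ge p)$ and $A_S=\prod_{i\in S}A_i$. Seller $k$ can charge slightly less than $p$, so $\pi_k\ge\mu p\prod_{i\ne k}A_i(p)$. Multiply by $A_k(p)$ and take the geometric mean over $k\in S$. The geometric mean of the profits is at most $\Pi_S/m$, so

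$$\mu p\,A_{S^c}(p)A_S(p)\le\frac{\Pi_S}{m}A_S(p)^{1/m}.$$

Let $Z=\min_{k\in S}p_k$. Shoppers buy from $S$ only if all outside prices are at least $Z$. Therefore

$$H_S(x)\le E\big[\mu ZA_{S^c}(Z)\mathbf 1_{\{Z\le x\}}\big]\le E\min\Big\{\mu x,\ \frac{\Pi_S}{m}A_S(Z)^{1/m-1}\Big\}.$$

Since $A_S(p)=\Pr(Z\ge p)$, we have $\Pr(A_S(Z)\le v)\le v$ for all $v\in[0,1]$, with or without mass points. The last minimum is nonincreasing in $A_S(Z)$, so its expectation is at most

$$\int_0^1\min\Big\{\mu x,\frac{\Pi_S}{m}v^{1/m-1}\Big\}\,dv\le\mu x\eta+\Pi_S(1-\eta^{1/m}).\qquad∎$$

In one-stop equilibria, a bound on the top price is also a bound on the average price.

**Lemma 3.2.** *Every one-stop equilibrium satisfies $\Pi\ge(1-\mu)(\bar P-c)$.*

*Proof.* Let $J$ be the set of sellers with $\bar P$ in their support. For small $\zeta>0$, a first price above $\bar P-\zeta$ has positive probability and comes from $J$. On this event one more visit is not profitable. So some $i\in J$ satisfies

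$$\sum_{k\ne i}w_kE p_k\ge(1-w_i)(\bar P-\zeta-c).$$

Since $J$ is finite, some $i\in J$ satisfies this with $\zeta=0$. Searchers buy at their first store, so $\pi_i\ge(1-\mu)w_i\bar P$, and $\pi_k\ge(1-\mu)w_kEp_k$ for $k\ne i$. Summing gives the claim. ∎

## 4 Examples

### 4.1 One Dominant Chain

**Theorem 3.** *Fix $\mu$ and $\varepsilon>0$, and let $N$ be sufficiently large. Suppose that $3\le n<N$, that $M\ge(1+\varepsilon)\Psi$, and that sizes are visible. Then the market with sizes $(N-n+1,1,\dots,1)$ has a one-stop equilibrium with*

$$\Pi\le(1+\varepsilon)(1-\mu)\Psi,\qquad \bar P\le(1+\varepsilon)\Psi+c .$$

The starting point is the pattern of Theorem 2 in [7], where the large chain sets a pure price and the small sellers mix. With visible sizes that pattern needs a change, because a searcher at a small store tolerates a higher price than a searcher at the chain. The small sellers therefore put a mass point above the chain's price.

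Write $s=(1-\mu)/N$ and $\lambda=\mu/s$.

**Lemma 4.1.** *As $N\to\infty$, uniformly in $1\le l\le n$,*

$$\int_0^1\Big(1-\frac{2}{1+\lambda z^{l}}\Big)^+dz\ge(1-o(1))\varphi .$$

*Proof.* Define $\beta$ by $\lambda/\ln N=N^\beta$. Then $\beta\to1$, and $0<\beta\le1$ for large $N$. For $z\ge N^{-\beta/n}$ we have $\lambda z^l\ge\ln N$, so the integrand is at least $1-2/\ln N$. By concavity this range has length $1-N^{-\beta/n}\ge\beta\varphi$. ∎

*Proof of Theorem 3.* There are $k=n-1\ge2$ small sellers, and the chain has $b=N-k\ge2$ stores.

**Prices.** For $a\in[0,1]$ put

$$h(a)=\int_0^1\Big(1-\frac{1+\lambda a^{k-1}}{1+\lambda z^{k-1}}\Big)^+dz .$$

By Lemma 4.1, for large $N$,

$$h(a)\ge\varphi/(1+\varepsilon/2)\quad\text{whenever }\lambda a^{k-1}\le1. \tag{1}$$

In particular $Mh(0)>c$. Consider the equation

$$\lambda a^{k-1}=\min\Big\{\frac{Mh(a)}{c}-1,\ \frac{b\,h(a)}{b+(k-1)(1-a)}\Big\}. \tag{2}$$

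Both sides are continuous. The left side is smaller at $a=0$ and larger at $a=1$, so there is a solution $a\in(0,1)$. Set $r=c/h(a)$ and $R=r(1+\lambda a^{k-1})$. Then (2) reads

$$0<R-r=\min\Big\{M-r,\ \frac{cb}{b+(k-1)(1-a)}\Big\}\le c. \tag{3}$$

The chain charges $r$. Each small seller draws $z$ uniformly from $[0,1]$. It charges $R$ if $z<a$, and $p(z)=R/(1+\lambda z^{k-1})$ otherwise. Thus $p(a)=r$, the lowest price is $P_L=p(1)$, and for $z\ge a$ a small seller's price exceeds $p(z)$ with probability $z$.

Let $G(q)=E(q-p)^+$, where $p$ is a small seller's price. Then $G(r)=rh(a)=c$ and $G(R)=c+(1-a)(R-r)$. Also

$$R-r\le c=G(r)\le(1-a)(r-P_L). \tag{4}$$

**Searchers.** A searcher knows whether the chain remains and how many small sellers remain. Let her follow the optimal strategy found by backward induction, stopping when indifferent. This strategy has four properties.

1. She stops whenever her best price is at most $r$. Each further visit would gain at most $G(r)=c$ in expectation.
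2. She stops if her first store is small and charges at most $R$. While the chain and $l\le k-1$ small sellers remain, a visit gains at most $[b(R-r)+lG(R)]/(b+l)$, which is at most $c$ by (3). After a visit to the chain her best price would be at most $r$. So no continuation gains more than it costs.
3. She leaves a small first store that charges more than $R$. Such a price is feasible only if $R<M$. Then the gain in item 2 equals $c$ for $l=k-1$, and it exceeds $c$ at higher prices.
4. After visiting the chain, she continues as long as her best price $q$ exceeds $r$ and some seller remains, because $G(q)>c$.

In particular, on the equilibrium path she buys at her first store.

**Small sellers.** For $z>a$, the price $p(z)$ earns $p(z)(s+\mu z^{k-1})=sR$. The price $R$ earns the same. Prices below $P_L$ and prices in $[r,R)$ earn no more. A price above $R$ sells nothing.

**The chain.** The price $r$ earns $r(bs+\mu a^k)$. A price $p\in[P_L,r]$ earns

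$$bsp+\mu p\Big(\frac{R-p}{\lambda p}\Big)^{k/(k-1)}.$$

This is convex in $p$, because the second term is the perspective of a convex function. So it is enough to check $p=P_L$. By (4) and $b\ge2$, the profit there is

$$s(bP_L+R-P_L)\le s\big(bP_L+2(r-P_L)\big)\le sbr .$$

Lower prices earn less.

A price above $r$ sells only if it is at most $R$ and all small sellers charge $R$. It therefore earns at most $R(bs+\mu)a^k$. By (4) we have $R\le(2-a)r$ and

$$\mu a^k(R-r)=sa(R-r)^2/r\le bsr(1-a)^2 .$$

Hence

$$R(bs+\mu)a^k\le bsr\big[(2-a)a+(1-a)^2\big]+r\mu a^k=r(bs+\mu a^k).$$

So the profile is an equilibrium.

**The price level.** By (2), $\lambda a^{k-1}\le1$. So (1) gives $r\le(1+\varepsilon/2)\Psi$, and $\bar P=R\le r+c$. Finally,

$$\Pi=(1-\mu)r+s(k+a)(R-r)\le(1-\mu)(r+cn/N).$$

Since $n\varphi\le\ln N$, we have $cn/N\le\Psi(\ln N)/N\le\varepsilon\Psi/2$ for large $N$. ∎

### 4.2 Consequences

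The *mean store price* is $\sum_iw_iEp_i$. It is what searchers pay on average in a one-stop equilibrium.

**Corollary 4.1.** *Fix $\mu$, $M>c$ and $\rho>1$, and let $n\to\infty$.*

- *If $N\le\rho^n$ and $\rho<M/(M-c)$, then for large $n$ every equilibrium of every market is monopolistic. The mean store price tends to $M$, uniformly over markets and equilibria.*
- *If $N\ge\rho^n$ and $\rho>M/(M-c)$, then some market with visible sizes has an equilibrium with mean store price at most $c\rho/(\rho-1)+o(1)$. This is bounded away from $M$.*

*Proof.* In the first case $\Psi\ge c\rho/(\rho-1)>M$, and $M\le cn^{1/3}$ for large $n$. Theorem 2 with a small $\varepsilon$ shows that every equilibrium is monopolistic. Then $\Pi\ge(1-\mu)M$. Apply Lemma 3.1 to the set of all sellers with $\eta=1/n$ and $x=M$. Since $\Pi\le M$, the revenue from shoppers is at most $M(1+\ln n)/n$. The rest of $\Pi$ is $1-\mu$ times the mean store price, which therefore tends to $M$.

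In the second case $\Psi\le c\rho/(\rho-1)<M$. Theorem 3 applies for every small $\varepsilon$, and the mean store price is at most $\Pi/(1-\mu)$. ∎

**Corollary 4.2.** *Fix $\mu$. Let sizes be visible, and let $n\to\infty$ with $N>n$, $\ln N=o(n)$ and $M\ge cn$.*

- *The infimum of $\Pi$ over all divisions of the stores and all one-stop equilibria is $(1+o(1))(1-\mu)cn/\ln N$.*
- *Let $N=n^A$ for a fixed integer $A\ge2$. Every equilibrium of the equally divided market has an average price at least $A-o(1)$ times that of the equilibrium in Theorem 3.*

*Proof.* Here $\Psi\sim cn/\ln N$, so $\Psi/c\to\infty$ and $M/\Psi\to\infty$. The first claim follows from Theorem 2, Lemma 3.2 and Theorem 3. The second follows from Theorems 1 and 3. ∎

### 4.3 A Small Market

The effect of concentration appears already with three sellers. Take $\mu=1/4$, thirty stores and $M\ge5c$.

With sizes $(10,10,10)$, the symmetric equilibrium has $\Pi=\frac34c/(1-\pi/4)\approx3.49c$. The asymmetric example of [7] has $\Pi=\frac34c/(1-\ln2)\approx2.44c$.

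With sizes $(28,1,1)$, the construction above applies, since it needs only $Mh(0)>c$. Equation (2) gives $a\approx0.061$, $r\approx1.59c$ and $\Pi\approx1.24c$.

## 5 Discussion

### 5.1 Equilibrium Structure

A discount is costly because the seller's own searchers receive it too. A single store next to a dominant chain has almost no searchers, so it discounts often. A searcher who leaves the chain has ruled out all of its stores at once, and her next visit is to a small seller. This holds down the chain's price.

The gain is limited because the small sellers compete for the same shoppers. Lemma 3.1 expresses this limit, and it is the source of the term $N^{-1/n}$.

### 5.2 Policy Suggestions

The case for equal sizes in [7] is that fewer sellers then charge the reserve price. With credible search the reserve price itself moves. Corollary 4.2 shows that this second effect can dominate by any factor. The comparison concerns the cheapest equilibria, and it does not say that every equilibrium of a concentrated market is cheap.

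The lower bounds limit every policy that only reallocates stores, discloses who owns them, or selects an equilibrium. For fixed $M$ and $c$, with many chains and subexponentially many stores, no such policy moves searchers away from the monopoly price.

### 5.3 Future Research

Two gaps remain for equilibria with repeated search in concentrated markets. When $\min\{M,\Psi\}>cn^{1/3}$, I prove the constant $\frac12$, while the example gives $1$. Also, outside the monopolistic range, the bound for these equilibria concerns the top price and not the average price.

For one-stop equilibria, the lower and upper bounds on the average price differ by an additive $(1-\mu)c$ and lower-order terms. This matters only when $N$ is at least exponential in $n$.

## Appendix A. Searchers and Discounts

Fix an equilibrium, and let $\tau$ be the number of sellers that a searcher visits. For nonempty $S$ put

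$$g_S(x)=\frac1{w(S)}\sum_{j\in S}w_j\,E(x-p_j)^+ .$$

This is the expected gain from one more visit when the best price is $x$ and the set $S$ remains. It is nondecreasing and 1-Lipschitz, and $g_S(0)=0$.

For $x\le M$ and an integer $d\ge1$, say that $(x,d)$ is *accepted* if a searcher stops after every history, on or off the path, that has at most $d$ visits and a best price of at most $x$.

Given $\delta\in(0,1)$ and $B\in(0,M]$, put $K=\lceil B/c\rceil$ and $T=\lceil2K/\delta\rceil$. For integers $0\le t<n$ define

$$x_t=\max\{x\in[0,B]:\ g_S(x)\le(1-\delta)c\ \text{ for all }S\text{ with }|S|\ge n-t\}.$$

The sequence $x_t$ is nonincreasing. If $x_t<B$, then some set $S$ with $|S|\ge n-t$ has $g_S(x_t)=(1-\delta)c$. Call such a set *critical for $t$*.

**Lemma A.1.** *If $T<t<n$, then $(x_t,\,t-T)$ is accepted.*

*Proof.* Take a history with at most $t-T$ visits and best price $q\le x_t$. Fix any possible set of remaining sellers, and any rule that makes a random number $\sigma\ge1$ of further visits.

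Before each of the next $T$ visits, at least $n-t$ sellers remain. Each such visit therefore improves on $q$ by at most $(1-\delta)c$ in conditional expectation. All later visits together gain at most $B$, and they occur with probability at most $E\sigma/T$. So the expected gain is at most

$$\big((1-\delta)c+B/T\big)E\sigma\le(1-\delta/2)\,c\,E\sigma .$$

This is less than the expected cost, whichever sellers remain. Stopping is thus strictly optimal under every belief. ∎

**Lemma A.2.** *Let $(x,d)$ be accepted and put $y=\Pr(\tau>d)$. For a nonempty set $S$, let $u$ be the probability that a searcher meets $S$ within her first $d$ visits. Then $u\ge w(S)$, and*

$$\Pi\ge(1-\mu)\,x\max\{1,\ d\,y\}, \tag{5}$$

$$(1-\mu)\,u\,g_S(x)\le H_S(x)+(1-\mu)xy, \tag{6}$$

$$g_S(x)\le\bar P\Big[\frac{n\varphi+\mu/(1-\mu)}{|S|}+\frac yu\Big]. \tag{7}$$

*Proof.* The first visit alone gives $u\ge w(S)$.

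Let $v_j$ be the probability that a searcher meets $j$ within her first $d$ visits. It does not depend on the price of $j$. Such a visitor has seen only prices above $x$, since otherwise she would have stopped. If $j$ charges $x$, she stops and buys there. Hence

$$\pi_j\ge(1-\mu)xv_j. \tag{8}$$

Summing over $j$ gives (5), because $\sum_jv_j=E\min\{\tau,d\}$.

For $F_j$-almost every $p$, the profit at $p$ equals $\pi_j$. The visitors counted in $v_j$ contribute at most $(1-\mu)pv_j$ to it. By (8), at least $(1-\mu)(x-p)v_j$ must come from shoppers and from searchers with $\tau>d$. Integrating over $p\le x$ and summing over $S$ gives

$$(1-\mu)\sum_{j\in S}v_jE(x-p_j)^+\le H_S(x)+(1-\mu)xy .$$

Now condition on meeting $S$ within $d$ visits. The first member met is $j$ with probability $w_j/w(S)$, and its price has distribution $F_j$. So $v_j\ge uw_j/w(S)$, which proves (6).

For (7), put $\gamma=g_S(x)$. Lemma 2.1 gives $x\le\bar P$. So the price of that first member has mean $\bar P-g_S(\bar P)\le\bar P-\gamma$. A searcher never pays more than a price she has seen. The revenue $Q$ that $S$ collects from searchers therefore satisfies

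$$Q\le(1-\mu)\big(u(\bar P-\gamma)+\bar Py\big).$$

Let $H=H_S(\bar P)$, so that $\Pi_S=Q+H$. By (6),

$$H\ge(1-\mu)(u\gamma-\bar Py).$$

Put $f=1-N^{-1/|S|}$. Lemma 3.1 with $\eta=1/N$ gives $(1-f)H\le fQ+\mu\bar P/N$. Substituting the bounds on $Q$ and $H$ and collecting terms,

$$u\gamma\le\bar P\Big[fu+y+\frac{\mu}{(1-\mu)N}\Big].$$

Finally, $u\ge w(S)\ge|S|/N$, and $f\le n\varphi/|S|$ by concavity. This gives (7). ∎

**Lemma A.3.** *If $\bar P\le B$, then for all integers $k\ge1$ and $l\ge K$,*

$$\Pr(\tau>k+l)\le e^{1-l/K}\Pr(\tau>k).$$

*Proof.* Put $D_k=E(\tau-k)^+=\sum_{i\ge k}\Pr(\tau>i)$. A searcher could follow her strategy but stop after $k$ visits at the latest. This saves $cD_k$ and loses at most $\bar P\Pr(\tau>k)$. So

$$D_k\le K\Pr(\tau>k)=K(D_k-D_{k+1}),$$

and $D_{k+1}\le e^{-1/K}D_k$. It follows that

$$K\Pr(\tau>k+l)\le D_{k+l-K}\le e^{1-l/K}D_k\le Ke^{1-l/K}\Pr(\tau>k).\qquad∎$$

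## Appendix B. Proof of Theorem 1

Choose $\delta\in(0,1/\kappa)$ with $(1-\kappa\delta)(1-\delta)^2>1-\varepsilon$. Let $B=\min\{M,cn/\ln n\}$, so that $T=o(n)$. Put $t=\lfloor\delta n\rfloor$, $d=t-T$ and $x=x_t$. For large $n$ we have $d\ge\delta n/2$, and $(x,d)$ is accepted by Lemma A.1.

If $x=B$, then (5) proves the lower bound. Otherwise let $S$ be critical for $t$. Then $|S|\ge(1-\delta)n$ and $u\ge w(S)\ge1-\kappa\delta$. Apply (6), then Lemma 3.1 with $\eta=1/n$, and bound $x$ and $xy$ by (5). This gives

$$(1-\mu)(1-\kappa\delta)(1-\delta)c\le\Pi\Big[\frac{\ln n}{(1-\delta)n}+\frac{\mu}{(1-\mu)n}+\frac1d\Big].$$

The last two terms in the bracket are $O(1/n)$. Hence $\Pi\ge(1-\varepsilon)(1-\mu)cn/\ln n$ for large $n$.

For the second claim I use the known symmetric equilibrium with unit demand [11, 5]. Its total profit is $(1-\mu)\min\{M,r\}$, where

$$\frac cr=\int_0^1\Big(1-\frac1{1+\frac{\mu n}{1-\mu}z^{n-1}}\Big)dz .$$

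Lemma 4.1 with $N=n$ gives $r\le(1+o(1))cn/\ln n$. ∎

## Appendix C. Proof of Theorem 2

All asymptotic statements below are for $n\to\infty$ and depend only on $\mu$ and $\varepsilon$. Let $\delta=\varepsilon/4$ and $B=\min\{M,\theta\Psi\}$. Since $N\ge n$, we have $n\varphi\ge n(1-n^{-1/n})\to\infty$. Hence $K\le1+1/\varphi=o(n)$ and $T=o(n)$.

If $\bar P>B$, then $M>\theta\Psi$ and there is nothing to prove. So assume $\bar P\le B$. It suffices to show that $x_{T+1}=B$. Then $(B,1)$ is accepted by Lemma A.1, and $\bar P\ge B$ by Lemma 2.1. If moreover $M\le\theta\Psi$, then $B=M$ and the equilibrium is monopolistic.

Suppose instead that $x_{T+1}<B$. For any $T<t\le t'<n$ there is a set $S$ that is critical for $t$. Apply (7) to this set and to the accepted pair $(x_{t'},d)$, where $d=t'-T$. Using the Lipschitz property and $\bar P\le\theta c/\varphi$, we get

$$1-\delta\le\frac{x_t-x_{t'}}{c}+(1+o(1))\frac{\theta n}{n-t}+\frac{y}{u\varphi}. \tag{9}$$

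In each case below, a choice of $t$ and $t'$ contradicts (9). The first two cases work for every $\theta\le1-\varepsilon$.

**Case 1: the equilibrium is one-stop.** Take $t=t'=T+1$. Then $y=0$, and (9) gives $1-\delta\le\theta+o(1)$. This is false for large $n$.

**Case 2: $\min\{M,\Psi\}\le cn^{1/3}$.** Put $l=\lceil K(1+\ln n)\rceil$ and $I=\lceil K/\delta\rceil$. Define

$$t_i=T+1+i(T+l),\qquad 0\le i\le I.$$

Then $t_I=O(K^2\ln n)=o(n)$. The numbers $x_{t_i}$ lie in $[0,B]$ and are nonincreasing, so some $i<I$ has $x_{t_i}-x_{t_{i+1}}\le B/I\le\delta c$. Take $t=t_i$ and $t'=t_{i+1}$, so that $d=t+l$.

At most $t$ sellers lie outside $S$. A searcher with $\tau>t$ therefore meets $S$ within $t+1\le d$ visits, so $u\ge\Pr(\tau>t)$. Lemma A.3 gives $y\le u/n$. Now (9) gives $1-2\delta\le\theta+o(1)$, which is false for large $n$.

**Case 3: $\theta=\frac12-\varepsilon$ and $\min\{M,\Psi\}>cn^{1/3}$.** Here $\varphi<n^{-1/3}$. So $\ln N=o(n)$ and $1/\varphi=(1+o(1))n/\ln N$. Take

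$$d=1+\lceil K(1+\ln N)\rceil,\qquad t=t'=d+T .$$

Since $K\le1+\theta/\varphi$, we have $t\le(\theta+o(1))n$. Lemma A.3 with $k=1$ gives $y\le1/N$, while $u\ge(n-t)/N$. So $y/(u\varphi)\le1/((n-t)\varphi)=o(1)$. Now (9) gives

$$1-\delta\le\frac{\theta}{1-\theta}+o(1)\le1-2\varepsilon+o(1),$$

which is again false for large $n$.

Cases 1 and 2 prove the statements with $\theta=1-\varepsilon$. Cases 2 and 3 together prove the general statement. ∎
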